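# Which Connections Can Be Learned under Inequality Associative Conditions?

Claude

*Autonomous unpublished manuscript*

Abstract– **Niijima trained two-layer autoassociative networks under inequality instead of equality associative conditions. We ask which connections this training can produce from binary patterns, and determine the closure of the set of weight matrices that occur among $k$ units of a larger learned network. Equality conditions give the symmetric matrices with spectrum in $[0,2]$. Niijima's functional gives all matrices whose $i$-th row is within distance 1 of the $i$-th unit vector, with no relation between different rows. We also answer the question for the maximum margin rule, with and without self-connections. Next we consider synchronous recall in the threshold limit, for Niijima's rule and the maximum margin rule with self-connections. One wrong bit is corrected at once or never, whereas deciding whether two wrong bits are corrected is PSPACE-complete. For specially constructed patterns on $n$ units, correcting two bits takes at least $2^{cn}$ steps under the maximum margin rule and at least $2^{n^c}$ steps under Niijima's rule, where $c>0$ is a constant. Equally long cycles also occur. Random patterns behave differently. If their number is asymptotic to $\alpha n$ with $0<\alpha\ne1$, then Niijima's weight vectors are, with high probability, within $O(1/n)$ of those given by the equality conditions.**

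## I. Introduction

Two classical ways of storing patterns in a recurrent network are the projection rule and the maximum margin rule. The first solves equations. Its weight matrix is a multiple of an orthogonal projection, and its recall has no cycles [13]. The second solves inequalities, separately for each unit [9], [3]. Its weights need not be symmetric, and the degree of symmetry of optimal weights for random patterns was studied in [4].

Much is also known about weights chosen by hand. Such networks can simulate space-bounded computation [12], can be PSPACE-complete to predict [5], and can have long robust cycles [10]. These results do not say whether such behavior can arise when the weights are the optimal solution of a storage problem.

Niijima [11] replaced equality associative conditions by inequalities in order to enlarge the domains of attraction. He minimized the squared norm of each weight vector, to which he added a term measuring the distances between the threshold and the midpoints of pairs of patterns. He also introduced an increasing sequence of extended domains of attraction.

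The present paper asks what structure survives this relaxation. Which connections can be learned among a given group of units, if the stored patterns are at our disposal? We have not found this question in the literature.

Section II defines the rules and gives necessary conditions on their weights. Section III compares Niijima's rule with the equality rule. For random patterns at any fixed load other than 1, his additional term asymptotically cancels the gain from the relaxation.

Section IV contains the main result: up to arbitrarily small errors, the necessary conditions are also sufficient. The proof constructs one set of patterns in which each unit effectively learns from a private subset.

Section V applies the construction to recall. Every threshold network fixing the zero state can be simulated by a learned network, starting from a stored pattern with two wrong bits. Hardness and long transients, known for designed weights, thus occur for optimally learned weights. Section VI lists the limitations.

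## II. Learning Rules and Restrictions on the Weights

Let $x^\nu\in\{0,1\}^n$ be $m$ distinct stored patterns. We assume that the sets $I_{i,+}=\{\nu\mid x_i^\nu=1\}$ and $I_{i,-}=\{\nu\mid x_i^\nu=0\}$ are nonempty for every $i$. The symbol $e_i$ denotes the $i$-th unit vector and $\|\cdot\|$ the Euclidean norm.

Fix a unit $i$ and put $t_\nu=2x_i^\nu-1$. For a weight vector $v$ and a threshold $\eta$, we call $v\cdot x-\eta$ the field at $x$, and define the slacks $s_\nu$ by

$$v\cdot x^\nu-\eta=t_\nu(1+s_\nu). \tag{1}$$

The equality associative conditions are $s_\nu=0$ for all $\nu$, and the inequality ones are $s_\nu\ge0$. The term added in [11, (16)] is

$$Q=\sum_{\nu\in I_{i,+}}\sum_{\mu\in I_{i,-}}\Big(\frac{v\cdot(x^\nu+x^\mu)}2-\eta\Big)^2=\frac14\sum_{\nu\in I_{i,+}}\sum_{\mu\in I_{i,-}}(s_\nu-s_\mu)^2. \tag{2}$$

Let $\tilde s_\nu$ be the difference between $s_\nu$ and the mean slack in its class $I_{i,\pm}$. Expanding (2) gives

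$$4Q\ge|I_{i,-}|\sum_{\nu\in I_{i,+}}\tilde s_\nu^2+|I_{i,+}|\sum_{\mu\in I_{i,-}}\tilde s_\mu^2. \tag{3}$$

We consider four rules.

- **Rule E** minimizes $\|v\|^2$ under the equality conditions.
- **Rule M**, the maximum margin rule, minimizes $\|v\|^2$ under the inequality conditions.
- **Rule N**, Niijima's rule, minimizes $\|v\|^2+Q$ under the inequality conditions.
- **Rule Z** is rule M with the extra condition $v_i=0$. It is used only when feasible for all units.

The solution is written $(V_i,\eta_i)$, and $V$ is the matrix with rows $V_i$. For M and N we write the functional as $J=\|v\|^2+\lambda Q$, with $\lambda=0$ and $\lambda=1$, respectively.

The pair $(2e_i,1)$ has zero slacks. Hence E, M and N are always feasible, and their minimum is at most 4. The vector $V_i$ is unique by strict convexity of $\|v\|^2$. At a minimum some slack vanishes, since otherwise $(v,\eta)$ could be scaled down. Therefore $\eta_i$ is unique too, because the midpoint of two optimal thresholds would make all slacks positive.

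**Theorem 1:** (i) Under E, $V=2P$, where $P$ is the orthogonal projection onto the span of the differences of the patterns.

(ii) Under M and N, $\|V_i-e_i\|\le1$.

(iii) Under M, $|V_{ij}|\le V_{ii}$.

(iv) Suppose that $V_{ii}<2$ for all $i$ under M. Then Z is feasible, and its $i$-th row is the off-diagonal part of $V_i$ multiplied by $2/(2-V_{ii})$.

*Proof:* The equality conditions can be met exactly when $v-2e_i$ is orthogonal to all differences of patterns. This gives (i).

Let $(p,\eta')$ be any pair with zero slacks. For $\tau\ge0$, the pair $(p,\eta')+\tau(V_i-p,\eta_i-\eta')$ has slacks $\tau s_\nu$, and so is feasible. The derivative of $J$ at $\tau=1$ must vanish, that is,

$$V_i\cdot(V_i-p)+\lambda Q=0. \tag{4}$$

With $p=2e_i$ we obtain $\|V_i\|^2\le2V_{ii}$, which is (ii).

The Kuhn–Tucker conditions for M are

$$V_i=\sum_\nu\beta_\nu t_\nu x^\nu,\qquad \sum_\nu\beta_\nu t_\nu=0,\qquad \beta_\nu\ge0,\qquad \beta_\nu s_\nu=0. \tag{5}$$

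The sum of the $\beta_\nu$ over either class is thus $V_{ii}$, and (iii) follows.

Finally, the feasible set of M is a cone with apex $(2e_i,1)$. Dilation about the apex by $2/(2-V_{ii})$ maps the slice $v_i=V_{ii}$ onto the slice $v_i=0$, and multiplies off-diagonal parts by this factor. Since $V_i$ has the least off-diagonal norm in its slice, we get (iv). □

## III. Comparison with Equality Associative Conditions

For random data of dimension larger than a suitable multiple of $m\ln m$, maximum margin classification is known to coincide with interpolation [7], [1]. By (3), the term $Q$ penalizes the variance within each class, as in [14]. Since it is not normalized, it forces approximate coincidence already when $m$ is proportional to $n$.

**Theorem 2:** Let $\bar x$ be the mean pattern, and let $\sigma$ be the least positive singular value of the matrix with rows $x^\nu-\bar x$. Put $m_i=\min(|I_{i,+}|,|I_{i,-}|)$. Then the solutions of N and E satisfy

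$$\|V_i^{N}-V_i^{E}\|\le\frac{\|V_i^{E}\|}{\sigma\sqrt{m_i}}. \tag{6}$$

Suppose further that the patterns are independent and uniform in $\{0,1\}^n$, and that $m/n\to\alpha\in(0,\infty)$ with $\alpha\ne1$. Then, with probability tending to 1, the following hold uniformly in $i$ and $\nu$:

- The weight vectors differ by $O(1/n)$.
- The fields on $[0,1]^n$ differ by $O(n^{-1/2})$.
- The distances $|V_i\cdot x^\nu-\eta_i|/\|V_i\|$ for the two rules have ratio $1+O(n^{-1/2})$.

*Proof:* Put $p=V_i^E$ and $w=V_i^N-p$. By Theorem 1(i), we can write $p=\sum\beta_\nu x^\nu$ with $\sum\beta_\nu=0$ and $\|\beta\|\le\|p\|/\sigma$. The sum of $\beta_\nu t_\nu$ over either class equals $p_i\ge0$. Let $s_\nu$ be the slacks of the solution of N. Their class means are nonnegative, so that

$$p\cdot w=\sum_\nu\beta_\nu t_\nu s_\nu\ge-\|\beta\|\,\|\tilde s\|.$$

Using (4) and (3), we get

$$\|w\|^2=-p\cdot w-Q\le\|\beta\|\,\|\tilde s\|-\frac{m_i}4\|\tilde s\|^2\le\frac{\|\beta\|^2}{m_i}.$$

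This proves (6).

In the random case, with probability tending to 1, the patterns are distinct and $m_i\ge m/3$ for all $i$. By the theorem of Bai and Yin [2], the least singular value of an $m\times n$ matrix of independent random signs is $(|1-\sqrt\alpha|+o(1))\sqrt n$ with probability tending to 1.

Let $S$ have entries $2x_j^\nu-1$. If $\alpha<1$, then $2\sigma$ is at least the least singular value of $S$. If $\alpha>1$, it is at least that of $S$ with a column of ones adjoined. Multiplying the rows of the latter matrix by independent signs preserves its singular values and makes all entries independent random signs. In both cases $\sigma$ is at least a constant multiple of $\sqrt n$, and (6) gives $\|w\|=O(\|p\|/n)$, where $\|p\|\le2$.

The two fields agree at a pattern $x^\mu$ with zero slack. Their difference at $x\in[0,1]^n$ is therefore $w\cdot(x-x^\mu)=O(n^{-1/2})$. In particular all slacks are $O(n^{-1/2})$, which gives the last assertion. □

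Multiplied by $\rho$, the distances in Theorem 2 are those from $x^\nu$ to the faces of Niijima's region

$$D_\rho(x^\nu)=\{x\mid |V_i\cdot(x-x^\nu)|\le\rho|V_i\cdot x^\nu-\eta_i|,\ i=1,\dots,n\}.$$

For these random patterns, therefore, rule N enlarges them only by a vanishing fraction.

## IV. Learnable Connection Weights

By Theorem 2, rule N can differ substantially from rule E only when $\sigma\sqrt{m_i}$ is not large. We now show that, for suitable patterns, its rows can be prescribed independently of each other. For $y\in R^k$, let $(y,0)\in R^n$ denote $y$ followed by zeros.

**Theorem 3:** Let $b$ be an integer $k\times k$ matrix with rows $b^i$, whose absolute row sums and column sums are at most $B$.

(i) Let the rule be M or N, and suppose that $b_{ii}\ge2$ for all $i$. For M, suppose also that $|b_{il}|\le b_{ii}-2$ for $l\ne i$. Put

$$U_i=\frac{2b_{ii}}{\|b^i\|^2}\,b^i. \tag{7}$$

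For $0<\delta<1$ there is a set of patterns, containing the zero pattern, whose learned weights satisfy, for all $y\in[0,1]^k$,

$$|V_i\cdot(y,0)-\eta_i-(U_i\cdot y-1)|\le\delta\qquad\text{for } i\le k, \tag{8}$$

$$V_i\cdot(y,0)-\eta_i\le-\tfrac12,\qquad \|V_i\|\le\tfrac12\qquad\text{for } i>k. \tag{9}$$

With an absolute constant $C$, we have $m\le n\le k(2B/\delta)^C$ for M and $m\le n\le(2kB/\delta)^C$ for N. The patterns can be constructed in time polynomial in these bounds.

(ii) Under E, there are sets of patterns for which the leading $k\times k$ block of $V$ is arbitrarily close to $2P_b$, where $P_b$ is the orthogonal projection onto the row space of $b$.

*Proof:* See Appendix. □

The rows (7) lie on the spheres $\|U_i-e_i\|=1$. Interior points are reached by the following *completion*. Let $U$ be a rational matrix such that

$$\|U_i-e_i\|<1,\qquad\text{and for rule M also}\qquad |U_{il}|<U_{ii}\quad(l\ne i). \tag{10}$$

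Let $d$ be three times a common denominator of its entries. For each $i$, add $d^2(2U_{ii}-\|U_i\|^2)$ auxiliary units. This number is a positive integer not exceeding $d^2$.

Let $b^i$ consist of $dU_i$, ones on the auxiliary units of $i$, and zeros elsewhere. Then $\|b^i\|^2=2db_{ii}$, so the row (7) is $b^i/d$ and extends the given $U_i$. For an auxiliary unit $a$ of $i$, put $b^a=3e_a-e_i$. Its row (7) is $\frac95e_a-\frac35e_i$. Since the entries of $dU$ are multiples of 3, the hypotheses of Theorem 3(i) hold.

**Theorem 4:** Fix $k$. The closure of the set of leading $k\times k$ blocks of $V$, taken over all $n\ge k$ and all sets of binary patterns, consists exactly of the following matrices $U$.

| Rule | Condition on $U$ |
|---|---|
| E | $U$ is symmetric with eigenvalues in $[0,2]$ |
| M | $\Vert U_i-e_i\Vert\le1$ and $\vert U_{il}\vert\le U_{ii}$ for all $i,l$ |
| N | $\Vert U_i-e_i\Vert\le1$ for all $i$ |
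| Z | $U_{ii}=0$ for all $i$ |

*Proof:* Necessity follows from Theorem 1 and the definition of Z.

For M and N the stated sets are convex, and the identity matrix satisfies (10). Hence rational matrices satisfying (10) are dense in them. Complete such a matrix and apply (8) with $y=0$ and $y=e_l$. We obtain $|V_{il}-U_{il}|\le2\delta$, where $\delta$ is arbitrary.

For Z, let $A$ be rational with zero diagonal. For rational $a<2$ close to 2, the matrix $U=aI+(1-a/2)A$ satisfies both parts of (10). Complete it and use Theorem 3 for rule M. For small $\delta$, all diagonal entries of $V$ are less than 2. By Theorem 1(iv), the block learned by Z tends to $A$ as $\delta\to0$.

For E, put $A=U/2$. It is the leading block of the orthogonal projection

$$\begin{pmatrix}A&(A-A^2)^{1/2}\\ (A-A^2)^{1/2}&I-A\end{pmatrix},$$

the standard dilation [6]. Approximate its range by rational subspaces and apply Theorem 3(ii). □

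## V. Recall and Extended Domains of Attraction

The threshold recall map $F$ on $\{0,1\}^n$ updates all units simultaneously. Unit $i$ becomes 1 if $V_i\cdot x-\eta_i>0$, becomes 0 if this field is negative, and keeps its value if the field is zero.

Let $G$ be any threshold network on $\{0,1\}^h$ with $G(0)=0$. It can be written with integer weights $w$ and a common positive integer threshold $\theta$:

$$G(y)_i=1\iff w_i\cdot y\ge\theta.$$

**Theorem 5:** Let the rule be M or N, and let $y^{(0)}\in\{0,1\}^h$. Let $\Omega\ge2$ bound $\theta$, the number of ones in $y^{(0)}$, and the absolute row and column sums of $w$. There are a set of patterns containing 0 and an input $\hat x$ with exactly two ones such that

$$F^{q+2}(\hat x)=\iota\big(G^q(y^{(0)})\big),\qquad q=0,1,\dots \tag{11}$$

Here $\iota$ repeats each coordinate a fixed number of times and fills the other positions with zeros. No field vanishes along the orbit of $\hat x$.

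With an absolute constant $C$, we have $m\le n\le h\Omega^C$ for M and $m\le n\le(h\Omega)^C$ for N. The construction takes time polynomial in $h$ and $\Omega$.

*Proof:* Add to $G$ a start unit, with weight $\theta$ onto each unit that is on in $y^{(0)}$. For the original units put $A_i=w_i/(\theta-\frac12)$, including this new weight, and put $\gamma=1/(2\theta)$. Then $A_i\cdot y-1$ has the sign prescribed by the update, and its absolute value is at least $\gamma$. Also $\|A_i\|\le4\Omega$.

Replace each unit by $L$ copies, where $L$ is the least integer exceeding $(16\Omega/\gamma)^2$, and add two trigger units. Define $U$ as follows, all other entries being zero.

- A copy of an original unit $i$ has weight $A_{il}/L$ from each copy of $l$, and an additional self-weight $\gamma/2$.
- A copy of the start unit has self-weight $4/5$ and weight $3/5$ from each trigger.
- A trigger has self-weight $1/2$.

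Since $\|A_i\|/\sqrt L<\gamma/4$, both parts of (10) hold. Complete $U$, and let $\hat x$ be the state in which only the triggers are on.

Consider first the ideal fields $U_i\cdot y-1$. At the first step the triggers turn off and the start copies turn on. At the second step the start copies turn off and the copies of $y^{(0)}$ appear. Afterwards the copies follow $G$, because the additional self-weight changes a field by at most $\gamma/2$. The auxiliary units have fields at most $-1$ and stay off. All these fields have absolute value at least $2\gamma/5$.

Now apply Theorem 3 with $\delta=\gamma/5$. By (8) and (9), the learned network has the same orbit, with all further units off. The numbers $L$, $d$, $B$ and $1/\delta$ are bounded by powers of $\Omega$. The order of the completed matrix is at most $h$ times such a power. This gives the size bounds. □

**Theorem 6:** (i) Under E, every orbit of $F$ reaches a fixed point.

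Under each of M and N, the following hold.

(ii) An input differing from a stored pattern in one bit is either mapped to that pattern or fixed by $F$.

(iii) Given the patterns and an input differing from a specified one in two bits, it is PSPACE-complete to decide whether the orbit reaches that pattern.

(iv) There is a constant $c>0$ with the following property. Put $T(n)=2^{cn}$ for M and $T(n)=2^{n^c}$ for N. For infinitely many $n$, there are at most $n$ patterns for which some two-bit error is corrected, but only after at least $T(n)$ steps. The same holds with "is corrected" replaced by entry into a cycle of length at least $T(n)$.

*Proof:* Assertion (i) is the known property of the projection rule [13]. The field of unit $i$ is $2\Pi(x)_i-1$, where $\Pi$ projects onto the affine hull of the patterns. If $F(x)\ne x$, then $F(x)$ is strictly closer than $x$ to $\Pi(x)$. Hence the distance to the affine hull strictly decreases.

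By Theorem 1(ii), $|V_{ij}|\le1$ for $j\ne i$. A wrong bit $j$ therefore cannot reverse the field of another unit. This proves (ii).

The problem in (iii) belongs to PSPACE. Indeed, rational convex quadratic programs can be solved exactly in polynomial time [8], and $2^n$ recall steps can be followed in polynomial space.

For the lower bounds we use a standard simulation of a Turing machine with $r$ tape cells. Record in each cell its symbol and, if present, the state of the head. Call a blank cell without the head empty. The next content of a cell depends on three consecutive cells, and three empty cells give an empty cell. The end cells may use their own rules.

Take one layer of units for the nonempty contents of each cell. Take a second layer for the triples of contents around each cell that are not entirely empty. A triple unit is a conjunction with $p\in\{1,2,3\}$ positive literals. Give these weight $6/p$, and give the negative literals weight $-1$. A content unit is a disjunction of triple units, each with weight 6. With $\theta=6$, two network steps perform one machine step, the two layers being zero in turn. There are $O(r)$ units, and the row and column sums are bounded by a constant depending on the machine.

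For (iii), take a polynomial-space machine for a PSPACE-complete language. On acceptance let it erase its tape and remove its head. On rejection let it loop. By (11), $\hat x$ reaches the stored pattern 0 exactly when the machine accepts.

For (iv), let the machine start on a blank tape and count in binary through $2^r$ values. It then either erases everything or starts again. Here $\Omega$ is constant, so Theorem 5 gives $n=O(r)$ for M and $n=r^{O(1)}$ for N. □

There are only $2^n$ states, so for rule M the bound in (iv) is optimal apart from the constant $c$.

The orbits of Theorem 5 persist in the sigmoid network of [11],

$$\varphi_i(x)=f\Big((V_i\cdot x-\eta_i)\ln\frac{1-\varepsilon}{\varepsilon}\Big),\qquad f(t)=\frac1{1+e^{-t}}.$$

Let $\kappa>0$ be the least absolute field along the orbit. A state error of at most $\kappa/(4\sqrt n)$ in each coordinate changes a field by at most $\kappa/2$. The next state error is then at most $(\varepsilon/(1-\varepsilon))^{\kappa/2}$. By induction, $\varphi^q(\hat x)-F^q(\hat x)\to0$ as $\varepsilon\to0$, uniformly in $q$.

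By [11, Theorem 2], for small $\varepsilon$ there is a fixed point $x^{0,*}$ of $\varphi$ which tends to the stored pattern 0. For fixed $0<\rho<1$, its extended domains are

$$D^q_\rho=\{x\mid |V_i\cdot(\varphi^q(x)-x^{0,*})|\le\rho|V_i\cdot x^{0,*}-\eta_i|,\ i=1,\dots,n\}.$$

Membership forces all fields at $\varphi^q(x)$ to be negative. Consequently, for all sufficiently small $\varepsilon$ and all $q$,

$$F^q(\hat x)=0\ \Longrightarrow\ \hat x\in D_\rho^q\ \Longrightarrow\ F^{q+1}(\hat x)=0.$$

Thus a two-bit error may belong to the union of the extended domains and yet to none of those with $q<T(n)-1$.

The minimizers of Niijima's penalized functional [11, (17)] converge to the solution of N as the penalty constant increases. Since $\kappa>0$, they give the same threshold orbit of $\hat x$ for every sufficiently large penalty constant.

## VI. Concluding Remarks

Equality associative conditions tie the rows of the weight matrix together, and this is what makes recall converge. Under inequality conditions no such tie remains within a block of a larger network. Each row of the block obeys only its own condition in Theorem 4.

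The classification concerns blocks and holds up to closure. It does not describe the whole learned matrix for a fixed $n$. The patterns in Sections IV and V are specially constructed, and we do not claim that long recall is typical. Likewise, the random assertion of Theorem 2 does not cover the correlated characters used in the experiments of [11].

We do not know whether rule N also admits recall times of order $2^{cn}$, or whether rule M has cycles for random patterns.

## Appendix

*Proof of Theorem 3:* We make one family of patterns for each of the first $k$ units, and append many copies of certain tag coordinates. Weights on repeated coordinates cost almost nothing. They can adjust the fields freely, except for one linear relation in each family. We arrange that only the relation of family $i$ effectively constrains unit $i$.

For (i), put

$$\Lambda=\begin{cases}B^2&\text{for M},\\ \sqrt k&\text{for N},\end{cases}\qquad\omega=\Big(\frac{\delta}{4(\Lambda+B)}\Big)^2.$$

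For M put $H=1$ and $R=0$. For N put $H=\lceil10B^4/\omega\rceil$ and $R=\lceil100H^2/\omega^2\rceil$. In both cases put $K=\lceil4000B^7H^5/\omega\rceil$.

**The families.** Each member $\nu$ of family $\mathcal F_j$ has an integer coefficient $\alpha_\nu$ and a vector $y^\nu\in\{0,1\}^k$.

For M, take $b_{jj}$ members with $\alpha_\nu=1$ and $y_j^\nu=1$, and $b_{jj}-1$ members with $\alpha_\nu=-1$ and $y_j^\nu=0$. Call one member of each sign *free*. For $l\ne j$, put $y_l^\nu=1$ on exactly $|b_{jl}|$ nonfree members whose coefficients have the sign of $b_{jl}$, and $y_l^\nu=0$ on the others.

For N, take the following members:

- for each $l\ne j$ with $b_{jl}\ne0$, one with vector $e_j+e_l$ and coefficient $b_{jl}$;
- one with vector $e_j$ and coefficient $b_{jj}-\sum_{l\ne j}b_{jl}$;
- two *free* members with vector $e_j$ and coefficients $H$ and $-H$;
- $H$ members with coefficient 1 and $H$ members with coefficient $-1$, all with vector $e_j$.

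In both cases $|\mathcal F_j|\le5BH$, each $y^\nu$ is supported in the support of $b^j$, and $\sum\alpha_\nu y^\nu=b^j$. The free members have coefficients $\pm H$, and their vectors vanish outside coordinate $j$.

**The tags.** We list the following subsets $T$ of each family:

- every pair of members with coefficients 1 and $-1$;
- for each member $\nu$ with $|\alpha_\nu|\ne1$, one set consisting of $\nu$ and $|\alpha_\nu|$ members with coefficient $-\operatorname{sgn}\alpha_\nu$. If $\alpha_\nu=0$, this is a singleton.

The coefficients sum to zero on each listed set.

Add $R$ padding members with $y^\nu=0$, outside the families, and list their singletons too. The pattern $x^\nu$ consists of $y^\nu$ followed by $K$ copies of the indicator $1_T(\nu)$ for each listed $T$. Finally add the zero pattern $x^0$.

The tags distinguish all patterns, and no coordinate is constant. A family has between $|\mathcal F_j|-1$ and $|\mathcal F_j|^2$ listed sets, which gives the bounds on $m$, $n$ and the construction time. Moreover,

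$$\sum_{\nu\in\mathcal F_j}\alpha_\nu x^\nu=(b^j,0). \tag{A1}$$

We claim that every real function $g$ on $\mathcal F_j$ with $\sum\alpha_\nu g_\nu=0$ has a representation

$$g=\sum_Tz_T1_T,\qquad |z_T|\le H\sum_\nu|g_\nu|, \tag{A2}$$

with at most $|\mathcal F_j|$ nonzero terms. First, for each $\nu$ with $|\alpha_\nu|\ne1$, give its set the value $z_T=g_\nu$. The remainder is supported on the members with coefficients $\pm1$. Its absolute sum is at most $H\sum|g_\nu|$, and its sums over the two signs are equal.

The listed pairs form a complete bipartite graph. Choose a spanning tree and determine the values of its edges by removing leaves. Equality of the two sums makes the last equation hold. Each edge value is a signed sum of distinct entries of the remainder. This proves (A2).

**An upper bound for unit $i\le k$.** Call $j$ *near* $i$ if the supports of $b^i$ and $b^j$ meet. There are at most $B^2$ such $j$. Put $\Delta_j=(U_i-2e_i)\cdot b^j$. Since $U_i$ is the orthogonal projection of $2e_i$ on $b^i$, we have $\Delta_i=0$ and $|\Delta_j|\le2B$. Also $\Delta_j=0$ unless $j$ is near $i$.

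We construct a feasible solution with threshold 1 whose first $k$ weights are $U_i$. For $j\ne i$, both free members of $\mathcal F_j$ have $t_\nu=-1$. If $\Delta_j\ne0$, give slack $|\Delta_j|/H$ to the free member with coefficient $-H\operatorname{sgn}\Delta_j$. Give all other patterns zero slack. By (1), the tags must then contribute

$$g_\nu=(2e_i-U_i)\cdot y^\nu+t_\nu s_\nu$$

to the field. By our choice, $\sum\alpha_\nu g_\nu=0$ on every family. Furthermore $|g_\nu|\le4B$, and $g$ vanishes outside the near families.

Use (A2) and put weight $z_T/K$ on each copy of tag $T$. These weights have squared norm at most

$$\frac{B^2\cdot5BH\cdot(20B^2H^2)^2}{K}\le\frac\omega2.$$

For N we have $|I_{i,+}|\le5H$, so (2) gives $Q\le5B^4/H\le\omega/2$. Hence, for both rules,

$$\min J\le\|U_i\|^2+\omega. \tag{A3}$$

**A lower bound for unit $i\le k$.** Now let $u$ be the first $k$ entries of the optimal vector $V_i$, and let $s_\nu$ be the optimal slacks. The zero pattern gives $\eta_i=1+s_0$. By (1) and (A1),

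$$(u-2e_i)\cdot b^j=\sum_{\nu\in\mathcal F_j}\alpha_\nu(s_0+t_\nu s_\nu). \tag{A4}$$

Take $j=i$. For M, we have $\alpha_\nu t_\nu=1$ on $\mathcal F_i$ and $\sum\alpha_\nu=1$. The right side is therefore at least $s_0$.

For N, we have $\mathcal F_i\subset I_{i,+}$, $\sum\alpha_\nu=b_{ii}\ge1$ and $\sum\alpha_\nu^2\le6H^2$. Since $Q\le4$ and $|I_{i,-}|\ge R$, inequality (3) gives $\sum_{\nu\in I_{i,+}}\tilde s_\nu^2\le16/R$. The mean slack is nonnegative. By the Cauchy–Schwarz inequality, the right side of (A4) is at least $s_0-10H/\sqrt R$.

In both cases, using $\Delta_i=0$, we obtain

$$(u-U_i)\cdot b^i\ge s_0-\omega. \tag{A5}$$

The vector $U_i$ is $b^i$ multiplied by a number in $(0,2]$. Therefore (A3) and (A5) yield

$$\|u-U_i\|^2=\|u\|^2-\|U_i\|^2-2U_i\cdot(u-U_i)\le5\omega,$$

$$0\le\eta_i-1\le\omega+B\sqrt{5\omega}. \tag{A6}$$

**The tag units.** For $i>k$, weight $2/K$ on each copy of the same tag, with threshold 1, gives zero slacks. Comparing with this solution, and using the zero pattern for the threshold, we get

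$$\|V_i\|\le2/\sqrt K,\qquad\eta_i\ge1. \tag{A7}$$

**From weights to fields.** Under N, every $y\in[0,1]^k$ has norm at most $\Lambda$. Under M we show instead that only $\Lambda^2$ coordinates of $y$ matter.

Consider (5) for any unit $i$. Suppose that a nonzero pattern $x^\mu$, with $\mu\in I_{i,-}$ and $\beta_\mu>0$, has no 1 in common with any pattern of $I_{i,+}$. Then $V_i\cdot x^\mu\le-\beta_\mu\|x^\mu\|^2<0$. But $s_\mu=0$ gives $V_i\cdot x^\mu=\eta_i-1\ge0$, a contradiction.

The patterns of $I_{i,+}$ lie in at most $B$ families. Hence all nonzero patterns contributing to (5) lie in the at most $B^3$ families near these. The corresponding rows of $b$ involve at most $B^4=\Lambda^2$ coordinates, including the support of $U_i$ when $i\le k$.

For both rules, (A6) now bounds the left side of (8) by

$$(\Lambda+B)\sqrt{5\omega}+\omega<\delta.$$

Since $K\ge16\Lambda^2$, inequality (A7) gives (9). This proves (i).

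**The equality rule.** For (ii), use the families of rule N with any integer $H\ge\max(B,2)$ and with $R=0$, and let $K\to\infty$. All slacks vanish, so (A4) gives $u=2P_be_i+u'$ with $u'$ orthogonal to the row space of $b$.

Conversely, $g_\nu=(2e_i-2P_be_i)\cdot y^\nu$ satisfies the hypothesis of (A2) on each family. It gives a feasible solution of squared norm $\|2P_be_i\|^2+O(1/K)$. Hence $u'\to0$. □

## References

[1] N. Ardeshir, C. Sanford, and D. Hsu, "Support vector machines and linear regression coincide with very high-dimensional features", *Advances in Neural Information Processing Systems*, vol. 34, 2021.

[2] Z.D. Bai and Y.Q. Yin, "Limit of the smallest eigenvalue of a large dimensional sample covariance matrix", *Annals of Probability*, vol. 21, pp.1275-1294, 1993.

[3] D. Casali, G. Costantini, R. Perfetti, and E. Ricci, "Associative memory design using support vector machines", *IEEE Trans. Neural Networks*, vol. 17, pp.1165-1174, 2006.

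[4] E. Gardner, H. Gutfreund, and I. Yekutieli, "The phase space of interactions in neural networks with definite symmetry", *Journal of Physics A*, vol. 22, pp.1995-2008, 1989.

[5] E. Goles, P. Montealegre, V. Salo, and I. Törmä, "PSPACE-completeness of majority automata networks", *Theoretical Computer Science*, vol. 609, pp.118-128, 2016.

[6] P.R. Halmos, "Normal dilations and extensions of operators", *Summa Brasiliensis Mathematicae*, vol. 2, pp.125-134, 1950.

[7] D. Hsu, V. Muthukumar, and J. Xu, "On the proliferation of support vectors in high dimensions", *Proceedings of AISTATS*, 2021.

[8] M.K. Kozlov, S.P. Tarasov, and L.G. Khachiyan, "Polynomial solvability of convex quadratic programming", *Soviet Mathematics Doklady*, vol. 20, pp.1108-1111, 1979.

[9] W. Krauth and M. Mézard, "Learning algorithms with optimal stability in neural networks", *Journal of Physics A*, vol. 20, pp.L745-L752, 1987.

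[10] A. Kumar, A. Khina, F. Mallmann-Trenn, and E. Natale, "Beyond fixed points: Superpolynomial capacity of asymmetric Hopfield networks", arXiv:2605.24611, 2026.

[11] K. Niijima, "Learning of associative memory networks by penalty methods", RIFIS Technical Report RIFIS-TR-CS-113, Kyushu University, 1995.

[12] P. Orponen, "The computational power of discrete Hopfield nets with hidden units", *Neural Computation*, vol. 8, pp.403-415, 1996.

[13] L. Personnaz, I. Guyon, and G. Dreyfus, "Collective computational properties of neural networks: New learning mechanisms", *Physical Review A*, vol. 34, pp.4217-4228, 1986.

[14] S. Zafeiriou, A. Tefas, and I. Pitas, "Minimum class variance support vector machines", *IEEE Trans. Image Processing*, vol. 16, pp.2551-2564, 2007.
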